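# Topological Limits of the Contraction Assumption in Riemannian Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees for fixed-point implicit differentiation on Riemannian manifolds assume that the inner-level update is a contraction. On a compact manifold this can hold only on part of the space, and we ask how large that part can be. We consider all $C^1$, $L$-Lipschitz updates that are homotopic to the identity, as retraction steps are. On the real Grassmann manifold $\mathcal G(p,d)$ with $2\le p\le d-2$, the largest fraction of the volume on which the Jacobian can have norm at most $q$ is $e^{-\Theta(p(d-p))}$, for fixed $q<1<L$ and large $d$. The upper bound follows from a sharp integral inequality, proved with Pfaffians of random 2-forms. Stiefel manifolds behave differently. Updates with dimension-free first and second derivative bounds can contract half of $\mathrm{St}(p,d)$ by a fixed factor if and only if $p/d$ stays away from 1. Finally, for sufficiently large fixed derivative bounds, we determine how many updates must be composed to contract half of the volume by the factor $1/2$. The number is $\Theta(\log d)$ on Grassmann manifolds and $\Theta(1+\log\frac{d}{d-p})$ on Stiefel manifolds, even if the updates know the solution.**

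***Index Terms*—Contraction, Grassmann manifold, implicit differentiation, lower bounds, Riemannian bilevel optimization.**

## I. Introduction

Riemannian bilevel optimization minimizes an outer objective $\mathcal F(X^*(\theta),\theta)$, where $X^*(\theta)$ minimizes an inner objective $\mathcal L(\cdot,\theta)$ over a manifold $\mathcal M$. Fan et al. [1] describe $X^*$ as a fixed point of

$$\Phi(X)=\Gamma_X(f_\theta(X)),\tag{1}$$

where $\Gamma$ is a retraction and $f_\theta$ is a hand-designed or learned tangent field. They find a point $\hat X$ within distance $\delta$ of $X^*$, and compute the outer gradient from a Neumann series of order $K$ in the Jacobian of $\Phi$ at $\hat X$. If $\Phi$ is a contraction with factor $q<1$, their error bound is $O(q^{K+1}+\delta)$. They argue that this analysis is independent of the topology of $\mathcal M$ [1, Sec. V-D], and they apply the method to PCA on the Grassmann manifold.

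Read globally, the assumption fails on every closed manifold. The map (1) is homotopic to the identity, so it is onto and cannot shrink the diameter. Read locally, the assumption holds for small gradient steps near a nondegenerate minimizer. Since $f_\theta$ can be learned, one may hope to choose it so that the local guarantees become almost global. This raises two questions.

1) On how much of the manifold can the best possible update be contracting?
2) How many steps does the best possible update need before a random start is contracted, or is close to $X^*$?

We answer both for the two compact families considered in [1]. Our contributions are as follows.

1) On $\mathcal G(p,d)$ with $2\le p\le d-2$, the best volume fraction is $e^{-\Theta(p(d-p))}$ for a fixed Lipschitz constant, a fixed contraction factor and large $d$ (Theorem 1). No second derivative is assumed.
2) On $\mathrm{St}(p,d)$, with dimension-free bounds on two derivatives, half of the volume can be contracted exactly when $p/d$ stays away from 1. In that case all but a fraction $e^{-(d-p)}$ can be contracted (Theorem 2 and Corollary 2).
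3) Under such derivative bounds, we give lower bounds on the number of inner steps from a uniformly random start. Explicit updates match them up to constant factors on both families (Theorem 3).

## II. Related Work

### A. Riemannian Bilevel Optimization

Grazzi et al. [2] analyze outer gradients for Euclidean contractions. On manifolds, Li and Ma [3] assume that the inner space is Hadamard. Han et al. [4] assume that the iterates stay in a uniquely geodesic region where the inner objective is strongly convex. The qualitative obstruction to global convergence on compact manifolds is classical [5]. Our concern is its size in high dimension.

Logarithmic query lower bounds are known for PCA [6]. They come from the algorithm's ignorance of the solution. Our bounds restrict the regularity of the algorithm instead, and they remain valid when the solution is known.

### B. Geometry of Maps Homotopic to the Identity

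The closest results we know are the energy inequalities of Lichnerowicz [7], Croke [8] and Hoisington [9], which bound averages of the Jacobian norm from below. On a Grassmann manifold, Croke's averaging over closed geodesics shows that the mean norm is at least 1. This bounds the contracted fraction by $(L-1)/(L-q)$, which does not decay with the dimension. Adding a second derivative bound and concentration of measure [10] gives $e^{-cd}$. Theorem 1 replaces $d$ by the full dimension, which can be $d^2/4$, and needs no second derivative.

Several ingredients have precedents. Milnor [11] exploits a volume that is polynomial in a perturbation parameter. Weinstein [12] obtains characteristic numbers by averaging Pfaffians of nondegenerate curvature components. Gluck et al. [13] use the first Pontryagin form to calibrate cycles in real Grassmannians. Mealy uses powers of indefinite Kähler forms as calibrations (see [14, Sec. 15]). Our step is to combine two independent random curvature components, one from the tautological bundle at $X$ and one from its complement at $\Phi(X)$.

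## III. Background

### A. Riemannian Manifolds

Throughout, $d\ge4$, $1\le p<d$ and $k=d-p$. The symbol $\|\cdot\|$ denotes an operator norm, and $\mu$ is the volume normalized to total mass 1.

*1) Stiefel Manifolds:* The manifold $\mathrm{St}(p,d)$ consists of the matrices $X\in\mathbb R^{d\times p}$ with $X^\top X=I$. It carries the metric induced by the Frobenius inner product.

*2) Grassmann Manifolds:* The manifold $\mathcal G(p,d)$ consists of the $p$-dimensional subspaces $X\subset\mathbb R^d$, and has dimension $n=pk$. A tangent vector is a linear map $u:X\to X^\perp$, and $\langle u,v\rangle=\operatorname{tr}(u^\top v)$.

### B. Updates and Contraction Sets

An *update* is a $C^1$ map $\Phi:\mathcal M\to\mathcal M$ homotopic to the identity. Every $C^1$ map (1) is an update, through the homotopy $\Gamma_X(tf_\theta(X))$. So is every composition of such maps.

An update is *$L$-Lipschitz* if $\|\mathrm D\Phi_X\|\le L$ everywhere. It is *$\rho$-smooth* if it is $C^2$ and its covariant second derivative satisfies $\|\nabla\mathrm D\Phi\|\le\rho$. In that case $X\mapsto\|\mathrm D\Phi_X\|$ is $\rho$-Lipschitz. We always take $0\le q<1<L$, and define

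$$\mathcal C_q(\Phi)=\{X:\|\mathrm D\Phi_X\|\le q\},\qquad V(q,L)=\sup_\Phi\mu(\mathcal C_q(\Phi)),\tag{2}$$

where the supremum runs over the $L$-Lipschitz updates.

### C. Analysis of the Assumptions in [1]

The differential $\mathrm D\Phi$ is a compression of the ambient Jacobian $J$ used in [1]. Thus $\|J\|\le q$ at $\hat X$ requires $\hat X\in\mathcal C_q(\Phi)$.

Let $\vartheta(X)$ be the largest principal angle between subspaces $X$ and $X^*$. We measure inner accuracy by

$$\mathrm{err}(X)=\tfrac12\|X-X^*\|\ \text{ on }\mathrm{St}(p,d),\qquad \mathrm{err}(X)=\sin\vartheta(X)\ \text{ on }\mathcal G(p,d).\tag{3}$$

Both functions are 1-Lipschitz and take values in $[0,1]$. The condition $\|\hat X-X^*\|\le\delta$ of [1] implies $\mathrm{err}(\hat X)\le\delta$.

## IV. Method

We seek a positive density whose integral is fixed by topology and which is exponentially large wherever the update contracts. We first find one on Kähler manifolds, and then on real Grassmann manifolds.

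### A. Kähler Manifolds

*Lemma 1:* Let $\Omega$ and $E$ be skew-symmetric operators on a Euclidean space of dimension $2r$, with $\Omega$ orthogonal. Let $\omega$ and $\eta$ be their 2-forms, and define $h(s)$ by $(\omega+s\eta)^r=h(s)\,\omega^r$. If $|s|\|E\|<1$, then

$$h(s)=\det(I+s\Omega^{-1}E)^{1/2}\ge(1-|s|\|E\|)^r,\qquad \frac{h(s)+h(-s)}2\ge(1-s^2\|E\|^2)^{r/2}.\tag{4}$$

*Proof:* Put $B=\Omega^{-1}E$. Since $h$ is a ratio of Pfaffians, $h(s)^2=\det(I+sB)$. Every singular value of $I+sB$ is at least $1-|s|\|E\|>0$. As $h(0)=1$, the first claim follows by continuity. The arithmetic mean of $h(s)$ and $h(-s)$ is at least their geometric mean $\det(I-s^2B^2)^{1/4}$. Every singular value of $I-s^2B^2$ is at least $1-s^2\|E\|^2$. ∎

*Proposition 1:* On a closed Kähler manifold of real dimension $2r$, every $L$-Lipschitz update satisfies

$$\int(L^2-\|\mathrm D\Phi\|^2)^r\,d\mu\le(L^2-1)^r.$$

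*Proof:* The Kähler form $\omega$ is cohomologous to $\Phi^*\omega$, so $\int(\omega-s\Phi^*\omega)^r=(1-s)^r\int\omega^r$. Apply the first bound in (4) and let $s\uparrow L^{-2}$. ∎

For $p,k\ge3$ we have $H^2(\mathcal G(p,d);\mathbb R)=0$, so no such form exists. We replace it by random 2-forms, defined one point at a time, whose *expected powers* are closed.

### B. Real Grassmann Manifolds

Assume $p,k\ge2$, and set

$$a=\lfloor p/2\rfloor,\quad b=\lfloor k/2\rfloor,\quad m=ab,\quad m_0=\begin{cases}0,&n\text{ even},\\ \min(a,b),&n\text{ odd}.\end{cases}\tag{5}$$

*Proposition 2:* Every $L$-Lipschitz update of $\mathcal G(p,d)$ satisfies

$$\int\left(1-L^{-4}\|\mathrm D\Phi\|^4\right)^m d\mu\le(1-L^{-4})^{m-m_0}.\tag{6}$$

For even $n$, the identity map attains equality.

*Proof:* Orthogonal complementation is an isometry from $\mathcal G(p,d)$ to $\mathcal G(k,d)$. We may therefore assume that $k$ is even, or that $p$ and $k$ are both odd with $p\le k$.

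Split $\mathbb R^d=U\oplus W\oplus U'$ orthogonally, with dimensions $p-2a$, $2a+2b$ and $k-2b$. Let $\mathcal N$ be the Grassmann manifold of $2a$-planes in $W$. It has dimension $4m$, and $\iota(X)=X\oplus U$ embeds it isometrically in $\mathcal G(p,d)$.

*1) Random forms.* At $X\in\mathcal N$, let $P$ be a uniformly random orthogonal skew-symmetric operator on $X$. At $Y\in\mathcal G(p,d)$, let $Q$ be a uniformly random skew-symmetric operator on $Y^\perp$ with $2b$ singular values equal to 1. Here "uniformly" means conjugation by a Haar element of the full orthogonal group. In particular, $Q$ and $-Q$ have the same law. Define

$$\omega_P(u,v)=\langle uP,v\rangle,\qquad \eta_Q(u,v)=\langle Qu,v\rangle,\qquad \bar\omega_j=\mathbb E[\omega_P^j],\qquad \bar\eta_j=\mathbb E[\eta_Q^j].$$

The forms $\bar\omega_j$ on $\mathcal N$ and $\bar\eta_j$ on $\mathcal G(p,d)$ are invariant under $O(W)$ and $O(d)$, respectively, so they are smooth. They are also closed. Indeed, reflection in a subspace acts as $-1$ on the tangent space at that subspace, so every invariant form of odd degree vanishes.

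For $R\in O(X)$ we have $\omega_{RPR^\top}(u,v)=\omega_P(uR,vR)$. The map $u\mapsto uR$ has determinant $(\det R)^{2b}=1$. Hence $\omega_P^{2m}=\bar\omega_{2m}$ for every $P$. This invariant, nowhere vanishing top form orients $\mathcal N$.

*2) A homotopy invariant.* Let $\Psi:\mathcal N\to\mathcal G(p,d)$ be $C^1$. Take $P$ at $X$ and $Q$ at $\Psi(X)$ independently, and define $h_\Psi$ by

$$(\omega_P+s\Psi^*\eta_Q)^{2m}=h_\Psi(s)\,\bar\omega_{2m}.$$

Independence gives

$$\mathbb E[h_\Psi(s)]\,\bar\omega_{2m}=\sum_{j=0}^{2m}\binom{2m}{j}s^j\,\bar\omega_{2m-j}\wedge\Psi^*\bar\eta_j.$$

Since the $\bar\omega_j$ and $\bar\eta_j$ are closed, Stokes' theorem shows that $\int_{\mathcal N}\mathbb E[h_\Psi(s)]\,d\mu$ depends only on the homotopy class of $\Psi$. For $C^1$ maps this follows by smooth approximation.

*3) A pointwise bound.* The operator $u\mapsto uP$ is orthogonal, and the operator of $\Psi^*\eta_Q$ has norm at most $\|\mathrm D\Psi\|^2$. Replacing $Q$ by $-Q$ changes the sign of $s$. If $\Psi$ is $L$-Lipschitz and $0<s<L^{-2}$, the second bound in (4) therefore gives

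$$\mathbb E[h_\Psi(s)]\ge(1-s^2\|\mathrm D\Psi\|^4)^m.\tag{7}$$

*4) The value of the invariant.* Take $\Psi=\iota$. The operator $\Omega^{-1}E$ of Lemma 1 is then $u\mapsto Q'uP^{-1}$, where $Q'$ is the compression of $Q$ to $W\cap X^\perp$. Write the eigenvalues of $Q'$ as $\pm i\sigma_1,\dots,\pm i\sigma_b$, with $0\le\sigma_l\le1$. Each $l$ contributes the eigenvalues $\sigma_l$ and $-\sigma_l$ to $\Omega^{-1}E$, each $2a$ times. Thus

$$h_\iota(s)=\prod_{l=1}^b(1-s^2\sigma_l^2)^a.$$

If $k$ is even, then $Q'=Q$ and every $\sigma_l$ equals 1. If $k$ is odd, consider the vectors $z\in\iota(X)^\perp$ with $z\perp\ker Q$, $z\perp U'$ and $Qz\perp U'$. They form a space of dimension at least $k-3=2b-2$, on which $|Q'z|=|z|$. So at least $b-1$ of the $\sigma_l$ equal 1. In both cases,

$$h_\iota(s)\le(1-s^2)^{m-m_0}.\tag{8}$$

*5) Averaging.* For $g\in SO(d)$, the map $\Psi=\Phi\circ g\circ\iota$ is homotopic to $\iota$, and $\|\mathrm D\Psi_X\|\le\|\mathrm D\Phi_{g\iota(X)}\|$. Step 2, (7) and (8) give

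$$\int_{\mathcal N}\left(1-s^2\|\mathrm D\Phi_{g\iota(X)}\|^4\right)^m d\mu(X)\le(1-s^2)^{m-m_0}.$$

For Haar-distributed $g$, the point $g\iota(X)$ is uniform on $\mathcal G(p,d)$. Average over $g$ and let $s\uparrow L^{-2}$. ∎

## V. Theoretical Analysis

### A. Assumptions

The results below assume only the stated derivative bounds. We write

$$\kappa=\begin{cases}d/k&\text{on }\mathrm{St}(p,d),\\ d&\text{on }\mathcal G(p,d),\end{cases}\qquad \zeta=6\sqrt{\frac{1+\log\kappa}{\kappa}}.$$

*Discussion:* The analysis in [1] also assumes Lipschitz bounds on $f_\theta$, $\Gamma$ and their derivatives. Our updates need not come from an objective, and they may depend arbitrarily on $X^*$.

### B. Contraction Volume Analysis

*Theorem 1:* On $\mathcal G(p,d)$ with $2\le p\le d-2$, and with $m,m_0$ as in (5),

$$\left(\frac{L-1}{L-q}\right)^n\le V(q,L)\le\frac{(1-L^{-4})^{m-m_0}}{(1-q^4L^{-4})^m}\le(1-L^{-4})^{(1-q^4)m-m_0}.\tag{9}$$

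For fixed $q$ and $L$, it follows that $V(q,L)=e^{-\Theta(n)}$ as $d\to\infty$, uniformly in $p$. If $n$ is even, then for all $q<1<L$,

$$V(q,L)\le\left(\frac{L^4-1}{L^4-q^4}\right)^m,\qquad \frac{n}{24L^3}\log\frac{L-q}{L-1}\le\log\frac1{V(q,L)}\le n\log\frac{L-q}{L-1}.\tag{10}$$

For bounded $L$, (10) stays tight up to a constant factor as $q$ and $L$ approach 1, which is the regime of small step sizes. It therefore also limits the strong convexity assumption of [1].

*Corollary 1:* Let $2\le p\le d-2$, let $n$ be even, and let $\ell,\lambda>0$. If a $C^2$ function on $\mathcal G(p,d)$ satisfies $\operatorname{Hess}\mathcal L\succeq-\ell I$ everywhere, then

$$\mu\{\operatorname{Hess}\mathcal L\succeq\lambda I\}\le(1+\lambda/\ell)^{-m}.$$

The next theorem also covers Stiefel manifolds and inner accuracy.

*Theorem 2:* Let $\Psi$ be an update of $\mathrm{St}(p,d)$ or $\mathcal G(p,d)$, and let $\Lambda>0$ satisfy $\Lambda\zeta\le(1-q)/2$. Suppose that either

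1) $\Psi$ is $\Lambda$-smooth and $\varphi(X)=\|\mathrm D\Psi_X\|$, or
2) $\Psi$ is $\Lambda$-Lipschitz and $\varphi(X)=\mathrm{err}(\Psi(X))$.

Then

$$\mu\{\varphi\le q\}\le\exp\left(-\frac{d(1-q)^2}{64\Lambda^2}\right)<\frac12.\tag{11}$$

### C. Convergence Analysis

*Theorem 3:* Let $\mathcal M$ be $\mathrm{St}(p,d)$ or $\mathcal G(p,d)$, and fix $X^*\in\mathcal M$.

1) Let $\Psi_T$ be a composition of $T\ge1$ possibly different $L$-Lipschitz updates. If $\mathrm{err}(\Psi_T(X))\le1/2$ on a set of measure at least $1/2$, then $L^T>1/(4\zeta)$.
2) If these updates are $\rho$-smooth and $\mu(\mathcal C_{1/2}(\Psi_T))\ge1/2$, then $\rho TL^{2T}>1/(4\zeta)$.
3) There is an absolute constant $C$ and a $C$-Lipschitz, $C$-smooth update $\Phi$ of the form (1) with the following property. For all $T\ge C(1+\log\kappa)$, both $\mathrm{err}(\Phi^T(X))\le1/2$ and $\|\mathrm D(\Phi^T)_X\|\le1/2$ hold on a set of measure at least $1/2$. On $\mathrm{St}(p,d)$ this set has measure at least $1-e^{-k}$.

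Thus, for fixed $L,\rho\ge C$, the optimal number of steps for either goal is $\Theta(1+\log\kappa)$.

*Corollary 2:* A family of Stiefel manifolds admits updates with $\mu(\mathcal C_q)\ge1/2$, for common constants $L$, $\rho$ and $q<1$, if and only if $\sup p/d<1$. In that case one can achieve $\mu(\mathcal C_{1/2})\ge1-e^{-k}$.

The constructions are given in Section VI, and the remaining proofs in the Appendix.

### D. Discussions

*1) Learned Optimizers:* On a high-dimensional Grassmann manifold, no choice of $f_\theta$ with fixed constants extends the contraction assumption beyond an exponentially small set. Theorem 3 also applies to Lipschitz retraction steps on the squared fixed-point residual, which is the inner loss of [1]. Our results leave intact the local use of [1], in which the iterates are kept near a nondegenerate minimizer.

*2) Other Norms:* Consider the even-dimensional case of Theorem 1, with $q>0$. Suppose that $\Phi$ contracts by $q$ on a forward-invariant set of measure at least $1/2$, for tangent norms satisfying $|u|\le|u|'\le\chi|u|$. Then $\|\mathrm D(\Phi^T)\|\le\chi q^T$ on that set. Applying (9) to $\Phi^T$ with $T=\lceil\log(2\chi)/\log(1/q)\rceil$ gives $L^{4T}\ge m$. Hence

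$$\chi\ge\tfrac q2\,m^{\log(1/q)/(4\log L)}.$$

So a change of norm costs a power of the dimension.

*3) Frames and Subspaces:* Take $p=d/2$. Updates with dimension-free constants can contract all but a fraction $e^{-d/2}$ of the frames, but only a fraction $e^{-\Theta(d^2)}$ of the subspaces. It therefore matters whether an optimizer is required to be independent of the basis that represents a subspace.

## VI. Examples

### A. A Construction on Every Closed Manifold

We prove the left inequality in (9) on any closed Riemannian manifold of dimension $n$.

Fix a small $\varepsilon>0$. Cover all but $\varepsilon$ of the volume by finitely many disjoint coordinate cubes, on each of which Riemannian and Euclidean lengths agree within a factor $1+\varepsilon$. Put $q'=q/(1+\varepsilon)^2$ and $L'=L/(1+\varepsilon)^2-\varepsilon>1$.

Choose a smooth 1-periodic function $\psi$ with $q'\le1+\psi'\le L'$. The only further constraint on $\psi'$ is that it have mean zero. We can therefore arrange that $1+\psi'=q'$ on a fraction at least $(L'-1)/(L'-q')-\varepsilon$ of each period.

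In each cube, take a smooth compactly supported cutoff $0\le c\le1$ that equals 1 on a subcube of relative volume $1-\varepsilon$. Define

$$\Phi(x)_i=x_i+\nu^{-1}c(x)\psi(\nu x_i),$$

and let $\Phi$ be the identity outside the cubes.

The Jacobian is a diagonal matrix with entries in $[q',L']$, plus $O(1/\nu)$. For large $\nu$, the map preserves each cube and is $L$-Lipschitz. Inside a subcube, its Jacobian equals $q'I$ whenever $1+\psi'(\nu x_i)=q'$ for all $i$. Letting $\nu\to\infty$ and then $\varepsilon\to0$ gives the bound. For large $\nu$ the map is uniformly close to the identity, so it has the form (1) for any smooth retraction.

### B. PCA on the Grassmann Manifold

Let $X^*$ be spanned by the first $p$ coordinate vectors. For $0<\tau<1$, put $\Sigma=\operatorname{diag}(I_p,\tau I_k)$ and consider subspace iteration $\Phi_\tau(X)=\Sigma X$. For an orthonormal basis matrix $X$, this is (1) with the polar retraction and $f(X)=\Sigma X(X^\top\Sigma X)^{-1}-X$. It multiplies $\tan\vartheta$ by $\tau$.

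With $Y=\Sigma X$, the differential is $u\mapsto\operatorname{proj}_{Y^\perp}\Sigma\,u\,(\Sigma|_X)^{-1}$. Put $w^2=\cos^2\vartheta+\tau^2\sin^2\vartheta$. The smallest singular values of $\Sigma|_X$ and $\Sigma^{-1}|_{X^\perp}$ are $w$ and $w/\tau$. The operator $\operatorname{proj}_{Y^\perp}\Sigma|_{X^\perp}$ is the inverse adjoint of $\Sigma^{-1}|_{X^\perp}$. Therefore

$$\|\mathrm D\Phi_\tau\|=\frac{\tau}{\cos^2\vartheta+\tau^2\sin^2\vartheta}.\tag{12}$$

Take $\Phi=\Phi_{1/2}$, so that $\Phi^T=\Phi_{2^{-T}}$. A uniform subspace is spanned by a standard Gaussian matrix with upper $p\times p$ block $G_1$ and lower block $G_2$, and $\tan\vartheta=\|G_2G_1^{-1}\|$.

Each row of $G_1^{-1}$ has norm distributed as $1/|g|$, with $g$ standard normal. A union bound gives $\|G_1^{-1}\|_F\le4p^{3/2}$ with probability at least $3/4$. Markov's inequality gives $\|G_2\|_F\le2\sqrt n\le d$ with probability at least $3/4$. So $\tan\vartheta\le4d^{5/2}$ on a set of measure at least $1/2$. On that set, (12) yields

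$$\max\{\|\mathrm D(\Phi^T)\|,\ \mathrm{err}\circ\Phi^T\}\le17\,d^5\,2^{-T}.\tag{13}$$

### C. The Procrustes Problem on the Stiefel Manifold

Write $X=\binom AB$ with $A\in\mathbb R^{p\times p}$, and take $X^*=\binom I0$. The gradient flow of the loss $-\operatorname{tr}(X^{*\top}X)$ for the canonical metric [15] is $\dot X=X^*-XA$. Such flows are known to be linear fractional [16]. Differentiation confirms that the flow at time $u$ is

$$\Theta_t(X)=\begin{pmatrix}(A+tI)R\\ \sqrt{1-t^2}\,BR\end{pmatrix},\qquad R=(I+tA)^{-1},\qquad t=\tanh u.$$

Let $\Phi$ be the flow at time $1/4$. We first check that it has the form (1). Put $Y=\Phi(X)$ and $M=X^\top Y$. Since $\|\dot X\|\le2$, we have $\|M-I\|\le1/2$. The matrix $S=2\int_0^\infty e^{-uM}e^{-uM^\top}du$ is therefore positive definite and solves $MS+SM^\top=2I$. Then $f(X)=YS-X$ is tangent at $X$, and $Y$ is the polar factor of $X+f(X)$.

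Let $\sigma(X)\le2$ be the smallest singular value of $X+X^*$. For a unit vector $w$,

$$w^\top(I+tA)w=1-t+\tfrac t2|(X+X^*)w|^2\ge\sigma^2/4,$$

so $\max(1,\|R\|)\le4/\sigma^2$. Direct calculation gives

$$\mathrm D\Theta_t\binom{\dot A}{\dot B}=\begin{pmatrix}(1-t^2)R\dot AR\\ \sqrt{1-t^2}\,(\dot BR-tBR\dot AR)\end{pmatrix},\qquad \Theta_t(X)-X^*=\begin{pmatrix}(1-t)(A-I)R\\ \sqrt{1-t^2}\,BR\end{pmatrix}.$$

Both have norm at most $3\sqrt{1-t^2}\,(4/\sigma^2)^2$. For $t=\tanh(T/4)$ we have $\sqrt{1-t^2}\le2e^{-T/4}$, and hence

$$\max\{\|\mathrm D(\Phi^T)\|,\ \mathrm{err}\circ\Phi^T\}\le96\,e^{-T/4}\sigma^{-4}.\tag{14}$$

The following lemma, proved in the Appendix, controls $\sigma$ in terms of $\kappa=d/k$ alone.

*Lemma 2:* On $\mathrm{St}(p,d)$, we have $\mu\{\sigma\le e^{-5}\kappa^{-5/2}\}\le e^{-k}$.

## VII. Conclusion

We have determined how far the contraction assumption of fixed-point implicit differentiation can be extended with dimension-free constants. On Grassmann manifolds with $2\le p\le d-2$, it covers at best a fraction exponentially small in the dimension. On Stiefel manifolds it can cover almost everything, unless the matrices are nearly square. On both families, explicit iterations reach the contracting regime in an optimal number of steps, up to constant factors.

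Two gaps remain. The exponents in (10) differ by a factor of order $L^3$, so the dependence on large $L$ is not settled. For nearly square Stiefel manifolds, our bound on the contraction set uses a second derivative and has an exponent of order $d$. We do not know whether a bound $e^{-cd^2}$ holds there for all Lipschitz updates.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

The left inequality in (9) was proved in Section VI-A. The integrand in (6) is nonnegative, and it is at least $(1-q^4L^{-4})^m$ on $\mathcal C_q(\Phi)$. This gives the middle inequality. The right one follows from $1-q^4x\ge(1-x)^{q^4}$ on $[0,1)$. The asymptotic statement follows because $m\ge n/9$ and $m_0/m\le4/(d-2)$.

For even $n$ we have $m_0=0$ and $m\ge n/6$. Moreover,

$$\frac{L^4-q^4}{L^4-1}\ge1+\frac1{4L^3}\cdot\frac{1-q}{L-1}.$$

Now (10) follows from $\log(1+cx)\ge c\log(1+x)$ for $0\le c\le1$ and $x\ge0$.

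For Corollary 1, take $\Phi(X)=\operatorname{Exp}_X(-\xi\operatorname{grad}\mathcal L(X))$. After parallel transport, the Jacobi equation gives $\mathrm D\Phi=I-\xi\operatorname{Hess}\mathcal L+O(\xi^2)$ uniformly. Apply (10) with $L=1+\xi\ell+O(\xi^2)$ and $q=1-\xi\lambda+O(\xi^2)$. As $\xi\downarrow0$, the ratio $(L^4-1)/(L^4-q^4)$ tends to $\ell/(\ell+\lambda)$. ∎

### B. Proof of Theorem 2

*1) Test spheres.* On $\mathrm{St}(p,d)$, fix the first $p-1$ columns and let the last vary. This gives a unit $k$-sphere, of diameter $\pi$. It is not null-homotopic, because it generates the nonzero group $\pi_k(\mathrm{St}(p,d))$ [17, Sec. 25].

On $\mathcal G(p,d)$, fix a $(p-1)$-plane and add a line that varies in an orthogonal 2-plane. This gives a circle of diameter $\pi/2$. It is not null-homotopic, because the tautological bundle is nonorientable over it.

We claim that $\max_S\varphi\ge1$ on every such test sphere $S$. First, the set $\{\mathrm{err}<1\}$ is contractible in $\mathcal M$. On the Grassmann manifold it is the chart of graphs over $X^*$. On the Stiefel manifold it is the set where $X+X^*$ has full rank. There $(1-t)X+tX^*$ has full rank for all $t\in[0,1]$, and its polar factor is the required homotopy. Since $\Psi|_S$ is not null-homotopic, the claim follows in case 2.

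In case 1, suppose that $\|\mathrm D\Psi\|<1$ on $S$, and choose $X^*\in\Psi(S)$. Every point of $\Psi(S)$ is then joined to $X^*$ by a curve shorter than the diameter of $S$. On the Grassmann manifold this gives $\vartheta<\pi/2$. On the Stiefel manifold, such a curve cannot carry a unit vector $X^*w$ to its antipode. In both cases $\Psi(S)\subset\{\mathrm{err}<1\}$, a contradiction.

*2) Reduction to Stiefel manifolds.* Taking the span of the last $p$ columns maps $\mathrm{St}(d-1,d)$ onto $\mathcal G(p,d)$. This map is 1-Lipschitz, preserves $\mu$, and sends test spheres onto test spheres. Both manifolds have $\kappa=d$. It therefore suffices to treat a $\Lambda$-Lipschitz function $\varphi$ on a Stiefel manifold with $\max_S\varphi\ge1$ on every test sphere.

*3) Concentration.* On a closed connected manifold with Ricci curvature at least $c>0$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-ct^2/2}$ [10]. The group $SO(d)$ with the Frobenius metric has Ricci curvature $(d-2)/4\ge d/8$. Its projection to $\mathrm{St}(p,d)$ is 1-Lipschitz. Thus, for $t\ge0$,

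$$\mu\{\pm(\varphi-\mathbb E\varphi)\ge t\}\le e^{-dt^2/(16\Lambda^2)}.\tag{15}$$

By Bishop–Gromov comparison, a cap of radius $r\le\pi$ occupies at least a fraction $(r/\pi)^k$ of a unit $k$-sphere. Take $r=\pi\kappa^{-1/2}$ and condition on the first $p-1$ columns. We obtain $\mu\{\varphi\ge1-\Lambda r\}\ge\kappa^{-k/2}$. Comparison with the upper tail in (15) gives

$$\mathbb E\varphi\ge1-\Lambda\pi\kappa^{-1/2}-\Lambda\sqrt{8\kappa^{-1}\log\kappa}\ge1-\Lambda\zeta\ge\frac{1+q}2.$$

The lower tail in (15), with $t=(1-q)/2$, proves the first inequality in (11). The quantity $d(1-q)^2/(64\Lambda^2)$ is at least $d\zeta^2/16\ge9/4$, which proves the second. ∎

### C. Proof of Lemma 2

Put $\varepsilon=e^{-5}\kappa^{-5/2}$, $t=1-\varepsilon$ and $\mathcal E=\{\sigma\le\varepsilon\}$. Let

$$H=(X^*+tX)^\top(X^*+tX)=\varepsilon^2I+t(X^*+X)^\top(X^*+X).$$

Write $\lambda$ for its smallest eigenvalue and $\Pi$ for the sum of its principal minors of order $p-1$. Then $\det H\le\lambda\Pi$, and $\lambda\le2\varepsilon^2$ on $\mathcal E$. All sphere integrals below are normalized.

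For a fixed unit vector $w$, the vector $Xw$ is uniform on $S^{d-1}$. The Poisson kernel has mean 1, so

$$\mathbb E\int_{S^{p-1}}(w^\top Hw)^{-d/2}dw=\frac1{1-t^2}\le\frac1\varepsilon.$$

Substitute $w=H^{-1/2}v/|H^{-1/2}v|$, whose Jacobian is $(\det H)^{-1/2}|H^{-1/2}v|^{-p}$. The inner integral becomes

$$(\det H)^{-1/2}\int|H^{-1/2}v|^k\,dv\ge\gamma\,\lambda^{-(k+1)/2}\,\Pi^{-1/2},\qquad \gamma=\int|v_1|^k\,dv.$$

For a standard Gaussian $g\in\mathbb R^p$, we have $\gamma=\mathbb E|g_1|^k/\mathbb E|g|^k$. The standard moment bounds $\mathbb E|g_1|^k\ge(k/e)^{k/2}$ and $\mathbb E|g|^k\le(p+k)^{k/2}$ give $\gamma\ge(e\kappa)^{-k/2}$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E}\Pi^{-1/2}]\le(2\varepsilon)^k(e\kappa)^{k/2}.\tag{16}$$

Next, let $x_i$ be the columns of $X$ and $e_i$ those of $X^*$. By symmetry,

$$\mathbb E\Pi=p\,\mathbb E\Big|\bigwedge_{i<p}(e_i+tx_i)\Big|^2.$$

Expand the wedge product. Cross terms have mean zero, since the signs of the columns can be flipped independently. The squared norm of a term with $j$ columns of $X$ is $t^{2j}$ times a sum of $\binom{k+1+j}{j}$ squared minors of those columns. Each squared minor has mean $\binom dj^{-1}$. There are $\binom{p-1}j\le\binom dj$ such terms. Hence

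$$\mathbb E\Pi\le p\sum_{j=0}^{p-1}\binom{k+1+j}{j}=p\binom{d+1}{k+2}\le(e\kappa)^{k}(e\kappa)^{k+2}\le(e\kappa)^{4k}.$$

Hölder's inequality and (16) now give

$$\mu(\mathcal E)^3\le\left(\mathbb E[\mathbf 1_{\mathcal E}\Pi^{-1/2}]\right)^2\mathbb E\Pi\le\left(4\varepsilon^2e^5\kappa^5\right)^k=(4e^{-5})^k\le e^{-3k}.\qquad∎$$

### D. Proofs of Theorem 3 and Corollary 2

By the chain rule, $\Psi_T$ is $L^T$-Lipschitz. Its smoothness constant satisfies $\rho_T\le\rho L^{2(T-1)}+L\rho_{T-1}$, so $\rho_T\le\rho TL^{2T}$. Parts 1 and 2 follow from Theorem 2 with $q=1/2$.

For part 3, use the updates of Sections VI-B and VI-C. The step counts follow from (13), and from (14) with Lemma 2. It remains to bound the derivatives. In terms of the orthogonal projector $Z$ onto $X$, subspace iteration is

$$Z\mapsto\Sigma Z(Z\Sigma^2Z+I-Z)^{-1}Z\Sigma.$$

Both updates are thus fixed expressions in sums, products and inverses of matrices. Every matrix and inverse that appears has operator norm bounded by an absolute constant. Since $\|MN\|_F\le\|M\|\|N\|_F$, the first two ambient derivatives have absolute bounds for the Frobenius norm. So do the second fundamental forms of the manifolds $\{X^\top X=I\}$ and $\{Z=Z^\top=Z^2\}$, as one sees by differentiating these equations twice. This proves part 3.

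For Corollary 2, suppose first that $\sup p/d=1$. Then $\zeta\to0$ along a sequence in the family, and Theorem 2 excludes common constants. Otherwise $\kappa$ is bounded, and the update $\Phi^T$ from part 3 works with one value of $T$ for the whole family. ∎
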